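# The Exact Speed Limit of Transistor-Free Memristive Control Under Weak Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract—** A non-volatile memristor is passive, so memristive controllers normally take their gain from op-amps. We determine how fast an instability can be controlled using only memristive devices, diodes, passive linear elements and periodic sources. To each device and its ratings we attach a number $\rho$, its activity exponent. Let a known, stabilizable and detectable linear time-invariant plant have growth rate $a$. If $a<\rho$ and the device is resettable, some such circuit stabilizes the plant locally, however weak the sensor. If $a>\rho$ and the sensor is weak enough, no such circuit does, whatever its size. For an ideal memristor with memristance $M$, $\rho$ is half the largest rated value of $|\dot M|/M$, and one memristor suffices whenever $a<\rho$. We also prove that in circuits of this kind with ideal memristors, the squares of the positive Lyapunov exponents sum to at most a device constant times the power dissipated in the memristors. The constant is sharp.

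## I. Introduction

The memristor [1], [2] has been a practical circuit element since its identification in titanium dioxide films [3]. Saha, Pasumarthy and Khatavkar [4] proposed it as the variable gain of analog controllers for arrays of miniature devices. In their circuit the memristor stores the gain and op-amps supply the signal power, and they ask for a design with fewer op-amps. This division of labour is usual. A non-volatile memristor at rest is a positive resistor, so it fails Chua's test of local activity [5]. Amplification has instead been sought in devices biased into negative differential resistance [6].

Two lines of work bear on whether the op-amps can be removed altogether. **1)** Gain from pumping. Magnetic and parametric amplifiers obtain gain from a passive nonlinear reactance and an AC supply [7], [8]. Clocked threshold switches can restore logic levels [9], and an AC-driven passive memristive system can be chaotic [10]. These are particular circuits, and they leave open what the best circuit can do. **2)** Limits of active networks. For linear time-invariant devices, Mason's invariant [11] and the natural-frequency bounds of Desoer and Kuh [12] constrain every passive embedding. Monotone circuit theory [13] and differential dissipativity [14] carry such energy arguments to nonlinear systems. We know of no matching synthesis result for stabilization with a pumped nonlinear device.

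**Why a speed limit?** A miniature sensor delivers far less power than an actuator needs. Amplifying its signal takes time, and meanwhile the unstable modes of the plant grow. We show that one number decides this race, much as a data rate does in control over a digital channel [15]. The results are as follows.

1. For any resettable memristive device, of any order, the activity exponent $\rho$ is the exact threshold for local stabilization of known linear plants through arbitrarily weak sensors (Theorem 1).
2. For ideal memristors $\rho=\frac12\sup|\dot M|/M$, and a single memristor reaches the threshold. For the HP memristance law with convex nonlinear drift and a current rating, we find $\rho$ within a factor of two (Lemma 1, Theorem 2).
3. Circuits with ideal memristors obey the sharp law $\sum_l(\lambda_l^+)^2\le\kappa\bar P$, which relates their Lyapunov exponents to their dissipation and does not involve their size (Theorem 3).

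As in [4], components are noise-free and follow their models exactly.

Section II fixes the models, and Section III develops two building blocks. Section IV proves the speed limit and Section V the power law. Section VI applies both to the device and plant of [4].

## II. Memristor Preliminaries

A memristive device with state $w\in\mathbb R^d$ is described by

$$\dot w=F(w,i),\qquad v=V(w,i). \tag{1}$$

We take $F$ and $V$ to be $C^1$ with $V_i>0$, where subscripts denote partial derivatives. The *ratings* of the device are an open set $\mathcal R$ of pairs $(w,i)$. A *pump* is a solution of (1) that has piecewise continuous current and stays in a compact subset of $\mathcal R$. Along a pump, the small-signal state $\xi$, current $j$ and voltage $\nu$ obey

$$\dot\xi=F_w\xi+F_i\,j,\qquad \nu=V_w\xi+V_i\,j. \tag{2}$$

*Definition 1:* An *active event of rate $\mu$* is a pump on an interval $[0,T]$, together with a piecewise continuous $j$, such that the solution of (2) with $\xi(0)=0$ satisfies

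$$\int_0^T e^{-2\mu t}\,\nu j\,dt<0. \tag{3}$$

The *activity exponent* $\rho$ is the supremum of the rates $\mu\ge0$ of active events. It is $0$ if there are none.

*Definition 2:* The device is *resettable* if both of the following hold.

- Any state occurring in $\mathcal R$ can be driven to any other by a pump.
- There are a periodic pump, called the *rest cycle*, and a piecewise continuous conductance $G(t)\ge0$ of the same period, for which (2) with $j=-G\nu$ is exponentially stable.

Our main example is the non-volatile memristor

$$\dot q=f(i),\qquad v=M(q)\,i,\qquad \mathcal R=\{0<q<Q,\ |i|<I(q)\}. \tag{4}$$

Here $M$ is positive, non-constant and $C^2$ on $[0,Q]$, and $I$ is positive and continuous on $[0,Q]$. The drift $f$ is odd, $C^1$ and nondecreasing, with $f(i)>0$ for some $i<\min I$. This admits hyperbolic-sine and smooth threshold laws. The memristor is *ideal* if $f(i)=i$. The HP model in the safe zone of [4] is ideal with $M$ affine.

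We use the following conventions.

1. A *circuit* is a finite interconnection of copies of the device, diodes, independent sources with piecewise continuous waveforms, and passive linear time-invariant elements. The last are resistors, capacitors, inductors, ideal transformers and gyrators. A diode is a $C^1$ resistor whose slope has range $(0,\infty)$, as in Shockley's law.

2. Circuits are well posed. Near the solution considered, the capacitor voltages, inductor currents, device states and plant state are state variables. All branch variables are $C^1$ functions of these and of the source values.

3. The *plant* is
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n. \tag{5}$$
Each actuator port is a resistor $r>0$ whose voltage is a component of $u$. Each sensor port is an emf, equal to a component of $\varepsilon Cx$, in series with a resistor $r$. The number $\varepsilon>0$ is the *coupling*.

4. A circuit with periodic sources *stabilizes* the plant if the loop has a periodic solution on which $x=0$ and $u=0$, every device follows a pump, and the small-signal equations are exponentially stable. This solution is then locally exponentially stable, and nearby solutions respect the ratings.

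Let $W\ge0$ be the energy that the small-signal variables store in the capacitors and inductors. Independent sources have no small-signal part, and diodes have positive slope. Tellegen's theorem therefore gives

$$\dot W+\sum_k\nu_kj_k\ \le\ \text{small-signal power entering from the plant}, \tag{6}$$

where the sum runs over the devices.

## III. Transistor-Free Gain Framework

### A. Pumped Memristor Block

Given a periodic pump $(w,i)$ with voltage $v$, connect a current source $i(t)$ across the device. Put a voltage source $-v(t)$ in series with the pair. We call the resulting one-port a *module*. The pump is a solution at which the terminal voltage and current of the module vanish, and the small-signal law at the terminals is (2).

For the memristor (4), fix $(q^*,I_0)\in\mathcal R$ with $I_0>0$ and

$$\mu_0:=\frac{|M'(q^*)|\,I_0\,f'(I_0)}{2M(q^*)}>0 .$$

Use the square wave $i=\pm I_0$ with a short half-period $\tau$, so that $q$ oscillates about $q^*$. Then (2) becomes

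$$\dot\xi=f'(I_0)\,j,\qquad \nu=m(t)\,\xi+Mj,\qquad m=M'(q)\,i, \tag{7}$$

and $m$ is nonzero with alternating sign.

If the module is open, $\xi$ is constant. If it is closed by a resistance $r_s>0$, then $\dot\xi=-f'(I_0)\,m\,\xi/(M+r_s)$. This gives two modes of operation.

- **Amplify Mode:** close the module only while $m<0$. Each period multiplies $\xi$ by $\Lambda=e^{2\tau\mu_1}>1$, and $\mu_1\to\mu_0$ as $\tau,r_s\to0$.
- **Attenuate Mode:** close it only while $m>0$. Each period multiplies $\xi$ by $1/\Lambda$.

**Lemma 1.** *The memristor (4) is resettable, and*

$$\rho\ \ge\ \rho_0:=\sup_{(q,i)\in\mathcal R}\frac{|M'(q)\,i|\,f'(i)}{2M(q)}>0. \tag{8}$$

*If it is ideal, then $\rho=\rho_0=\frac12\sup_{\mathcal R}|\dot M|/M$. For general $f$ and constant $I$,*

$$\rho\le I\,\sup_{|i|<I}f'(i)\,\frac{\sup|M'|}{\inf M}. \tag{9}$$

*Proof:* Constant currents join any two states, and Attenuate Mode provides a rest cycle. So the device is resettable.

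Given $0\le\mu<\rho_0$, choose $q^*,I_0,\tau,r_s$ with $\mu_1>\mu$. Use a constant $j$ for one period to bring $\xi$ from $0$ to $1$, and then run Amplify Mode. In that mode $\nu j=-r_sj^2$, so its $k$-th period contributes $-c\,e^{4\tau(\mu_1-\mu)k}$ to (3), with $c>0$. After enough periods the integral is negative. This proves (8).

For the upper bounds, suppose $S\ge0$ vanishes when $\xi=0$ and satisfies $\dot S\le2\mu_*S+\nu j$ along every pump. Multiplying by $e^{-2\mu t}$ and integrating excludes (3) for every $\mu\ge\mu_*$. Hence $\rho\le\mu_*$.

For an ideal memristor, $j=\dot\xi$ and $\nu=\frac{d}{dt}(M\xi)$. Put $\chi=\sqrt M\,\xi$ and $\beta=\dot M/(2M)$. Then $j=(\dot\chi-\beta\chi)/\sqrt M$ and $\nu=\sqrt M(\dot\chi+\beta\chi)$, so

$$\nu j=\dot\chi^2-\beta^2\chi^2. \tag{10}$$

Since $|\beta|\le\rho_0$, the function $S=\rho_0\chi^2$ satisfies

$$\dot S-\nu j=(\rho_0^2+\beta^2)\chi^2-(\dot\chi-\rho_0\chi)^2\le2\rho_0S .$$

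Thus $\rho=\rho_0$.

For (9), write $\phi=\sup_{|i|<I}f'$ and $\alpha=\sup|M'|$, and take $S=\alpha I\xi^2/(2\phi)$. Then

$$\dot S-\nu j\le2\alpha I|\xi j|-Mj^2\le\frac{\alpha^2I^2}{\inf M}\,\xi^2=2\,\frac{I\phi\alpha}{\inf M}\,S .\qquad\blacksquare$$

*Remark 1:* If $M$ is affine, $I$ is constant and $f$ is convex on $[0,I]$, then the right side of (9) equals $2\rho_0$. For an ideal memristor with the power rating $vi<P$, Lemma 1 gives

$$\rho=\sqrt{\kappa P},\qquad \kappa:=\sup_q\frac{M'(q)^2}{4M(q)^3}. \tag{11}$$

### B. Switching Block

A diode can be made into a module in the same way. With piecewise constant biases, its small-signal law is any prescribed positive, piecewise constant conductance. Diode modules therefore act as switches.

**Lemma 2.** *Take the plant ports, finitely many device modules and finitely many capacitors. Collect their small-signal voltages in $\nu$ and their entering currents in $j$. Let $Y(t)$ be piecewise continuous, with $Y+Y^T\succeq0$ and a period shared by all the pumps. If the interconnection $j=-Y(t)\nu$ is exponentially stable, then some circuit stabilizes the plant.*

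The proof is in Appendix A.

## IV. Control Strategy

*Notations:* The growth rate of the plant is $a=\max\operatorname{Re}\lambda(A)$, and we assume $a\ge0$. We write $\|z\|_\mu^2=\int_0^\infty e^{-2\mu t}|z|^2dt$. If no eigenvalue of $A$ has real part $\mu$, we put

$$\gamma_\mu=\sup_{\operatorname{Re}s=\mu}\|C(s-A)^{-1}B\| .$$

**Theorem 1.** *Let the device (1) have activity exponent $\rho$.*

1. *Suppose $a>\rho$, and let $\mu\in(\rho,a)$ not be the real part of an eigenvalue of $A$. If $\varepsilon\gamma_\mu<2$, then no circuit stabilizes the plant.*
2. *Suppose $a<\rho$, the device is resettable, and the plant is stabilizable and detectable. Then for every $\varepsilon>0$ some circuit stabilizes the plant.*

### A. The Limit Cannot Be Exceeded

*Proof of Theorem 1, part 1:* This is a small-gain argument on a shifted axis, of the kind used in dominance analysis [14].

Suppose a circuit stabilizes the plant. Let $X_+$ be the spectral subspace of $A$ for the eigenvalues with real part above $\mu$. Consider the small-signal solution in which the circuit starts at zero and $x(0)=x_0\in X_+\setminus\{0\}$.

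The sensors can deliver at most the power $\varepsilon^2|Cx|^2/(4r)$, and the actuators absorb $|u|^2/r$. By (6),

$$\dot W+\sum_k\nu_kj_k+\frac{|u|^2}{r}\le\frac{\varepsilon^2|Cx|^2}{4r}.$$

Multiply by $e^{-2\mu t}$ and integrate over $[0,T]$. The first term contributes a nonnegative amount, because $W(0)=0$ and $W\ge0$. So does each device, because $\mu>\rho$. Letting $T\to\infty$ gives

$$\|u\|_\mu\le\tfrac{\varepsilon}{2}\|Cx\|_\mu. \tag{12}$$

By stability, $\|x\|_\mu$ is finite.

Extend the solution to $t<0$ by $u=0$ and $x=e^{At}x_0$. Since $x_0\in X_+$, both $e^{-\mu t}x$ and $e^{-\mu t}u$ are square integrable on $\mathbb R$. Plancherel's theorem gives $\|Cx\|_\mu\le\gamma_\mu\|u\|_\mu$. Together with (12) and $\varepsilon\gamma_\mu<2$, this forces $u=0$. Then $x=e^{At}x_0$ for all $t$, and $\|x\|_\mu=\infty$. This is a contradiction. $\blacksquare$

*Remark 2:* For ideal memristors with constant $I$, the obstruction also covers large signals and non-periodic sources. Take two solutions that respect the ratings, and let $\bar M$ be the mean of $M$ between their two charges. Their differences satisfy $\Delta v=\frac d{dt}(\bar M\Delta q)$. Convexity of $\mathcal R$ gives $|\dot{\bar M}|\le2\rho\bar M$. So (10), (6) and the proof above apply to the differences. Under the hypotheses of part 1, two such solutions cannot both have bounded $x$ if their initial states differ only by a nonzero vector of $X_+$.

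### B. The Limit Is Reached With Any Resettable Device

*Proof of Theorem 1, part 2:* By the Kalman decomposition, the uncontrollable and unobservable modes form stable blocks of a block-triangular closed loop. We may therefore assume that $(A,B,C)$ is controllable and observable. By Lemma 2 it is enough to design $Y(t)$.

Fix an active event of rate $\mu>a$ on $[0,T]$. Let $\pi(t)=\nu(t)j(t)$ be its power, extended by zero outside $[0,T]$. The function $\pi$ is piecewise continuous, so Riemann sums for (3) converge uniformly in their offset. Hence there are $h,c_0>0$ with

$$\sum_{k\in\mathbb Z}h\,e^{-2\mu(t-kh)}\pi(t-kh)\le-c_0\qquad\text{for all }t. \tag{13}$$

**One round.** Fix $b\ne0$. We construct $Y(t)$ on a finite interval so that the plant goes from $b$ to $0$. The construction uses one unit capacitor and finitely many modules, all starting at zero. Ports not mentioned are left open.

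*Sense.* By observability, some component of $Ce^{At}b$ has a fixed nonzero sign on a short interval. During that interval, connect this sensor to the capacitor through a conductance. The capacitor acquires an energy $\mathcal E_0>0$. Reset the clock to $0$, and call the present plant state $b'$.

From here on we prescribe the port variables of the modules and actuators, and let the capacitor supply their net power. Suppose its energy $\mathcal E$ stays positive. Then its voltage $\pm\sqrt{2\mathcal E}$ and its current are piecewise continuous, and the full port vectors satisfy $\nu^Tj=0$ with $|\nu|$ bounded away from zero. The skew-symmetric matrix

$$Y=\frac{\nu j^T-j\nu^T}{|\nu|^2} \tag{14}$$

then satisfies $j=-Y\nu$. By uniqueness of solutions, the loop closed with this fixed function $Y(t)$ follows the prescribed trajectory. This is the energy router of [16]. It remains to keep $\mathcal E$ positive.

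*Amplify.* Let $L=Kh>T$, and use modules numbered $0,\dots,K$. Module $k$ begins the pump of the event at time $kh$. It carries the small-signal current of the event multiplied by $\sigma\sqrt h\,e^{\mu kh}$, where $\sigma>0$. All modules are opened at time $L$.

For $t\le L$, the modules together absorb the power

$$\sigma^2e^{2\mu t}\sum_{k=0}^Kh\,e^{-2\mu(t-kh)}\pi(t-kh).$$

Up to any time in $[0,T]$ they have absorbed energy at most $c_1\sigma^2$, where $c_1$ does not depend on $K$. Choose $\sigma$ with $c_1\sigma^2<\mathcal E_0$.

For $t\in[T,L]$ the sum contains every nonzero term of (13). The modules then *deliver* power at least $c_0\sigma^2e^{2\mu t}$. Hence $\mathcal E$ stays positive, and

$$\mathcal E(L)\ge\frac{c_0\sigma^2}{2\mu}\left(e^{2\mu L}-e^{2\mu T}\right).$$

*Act.* On $[L,L+1]$, steer the plant from $e^{AL}b'$ to $0$ with the minimum-energy input. This takes energy $O(|e^{AL}b'|^2)$, which is $o(e^{2\mu L})$ because $\mu>a$. For large $K$ the capacitor can supply it.

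**One bank.** When its modules and capacitor start at zero, a round acts on the plant state by a linear map that annihilates $b$. Run rounds in succession, each with its own modules and capacitor. Each time, choose $b$ in the range of the product of the previous maps. The rank of the product drops at every round, so after at most $n$ rounds it is zero. Successive nullification of this kind is familiar from memoryless feedback [17].

Call the hardware of these rounds a *bank*, and let $T_s$ be their total duration. If the bank starts from an arbitrary state $\eta$, the final plant state depends on $\eta$ alone.

**Rotation.** By resettability, extend the pump of the event to an excursion, of some duration $T_1$, that begins and ends at the initial state of the rest cycle. Follow it by $N$ rest cycles. This gives a periodic pump, whose period we call $\Theta$. Every module receives this pump, shifted so that its event begins on schedule.

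Use $s=\lfloor\Theta/T_s\rfloor$ copies of the bank. They serve the plant in turn, in slots of length $\Theta/s\in[T_s,2T_s)$, each slot being padded with idle time. Outside its slot, a module is closed by $G(t)$ while it is on the rest cycle and is open otherwise. Outside its slot, a capacitor is closed by a unit conductance.

Between two of its slots, a module spends one interval of length at least $\Theta-2T_s-T_1$ on the rest cycle. It spends at most $T_1$ off that cycle. The state of a bank is therefore multiplied, between its slots, by a matrix of norm $\delta_N$, where $\delta_N\to0$ as $N\to\infty$. The maps within a slot are bounded independently of $N$.

Let $x_l$ and $\eta_l$ be the states of the plant and of the bank on duty at the start of slot $l$. With $c$ independent of $N$,

$$|x_{l+1}|\le c|\eta_l|,\qquad |\eta_{l+s}|\le c\,\delta_N\left(|x_l|+|\eta_l|\right).$$

Hence $|\eta_{l+s}|\le c(c+1)\delta_N\max(|\eta_{l-1}|,|\eta_l|)$. For large $N$ the factor is below one, and the loop is exponentially stable. Lemma 2 completes the proof. $\blacksquare$

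### C. One Memristor Is Enough

The preceding construction uses many devices, as well as transformers and gyrators. For the memristor (4) a much smaller circuit works. Like Armstrong's super-regenerative receiver [18], it samples, amplifies and quenches.

**Theorem 2.** *Let the device be (4), and let the plant be stabilizable and detectable with $a<\rho_0$. For every $\varepsilon>0$, the plant is stabilized by a circuit made of one memristor, one capacitor, diodes and periodic sources. In particular, one ideal memristor suffices whenever $a<\rho$.*

*Proof:* As before, assume that the plant is controllable and observable. Choose a square-wave pump and $r_s$ with $\mu_1>a$.

Ground one terminal of each plant port and of a unit capacitor, and place a diode module across the capacitor. Link each terminal of the memristor module, through diode modules, to ground and to all the ungrounded terminals. The memristor module can now be closed on itself, or connected across any one element with either polarity. We describe such a connection by a signed conductance $k$, whose sign is the polarity.

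We first allow exactly open switches and an exact discharge of the capacitor. Write $v_c$ for the capacitor voltage. Each step below is padded to a whole number of pump periods.

*Erase.* We send $(\xi,v_c)=(1,0)$ to $(0,0)$ without touching the plant. Connect the capacitor briefly. Since $m\neq0$, the state becomes $(c_1,c_2)$ with $c_2\ne0$. Run Attenuate Mode for $K'$ periods. Then connect the capacitor for one period through a signed conductance $k$. By (7), the final value of $\xi$ is

$$\theta_1(k)\,c_1\Lambda^{-K'}+\theta_2(k)\,c_2,\qquad \theta_2(k)=2\tau f'(I_0)\,k+O(k^2),$$

where $\theta_1$ and $\theta_2$ are continuous. Fix a small $k_0>0$. For large $K'$ this expression has opposite signs at $k=\pm k_0$, so it vanishes at some $k$. Use that $k$, and then discharge the capacitor. By linearity, the step sends every $(\xi,0)$ to $(0,0)$.

*Sense.* Start from $(x,\xi,v_c)=(b,0,0)$ with $b\ne0$. Within one period, connect a sensor during a short interval on which its emf has a fixed nonzero sign. This gives $\xi=\xi_1\ne0$.

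*Amplify.* Run Amplify Mode for $K$ periods, so that $\xi=\xi_1\Lambda^K$.

*Act.* This step takes one period, with the clock reset to $0$. By controllability, there are distinct instants $t_1,\dots,t_n$, away from the jumps of $m$, and columns $B_1,\dots,B_n$ of $B$, possibly repeated, such that the vectors $e^{-At_l}B_l$ form a basis. For short disjoint intervals $J_l$ about these instants, the matrix $H$ with columns

$$r\int_{J_l}e^{A(2\tau-t)}B_l\,m(t)\,dt$$

is invertible. During $J_l$, connect the corresponding actuator through a signed conductance $k_l$.

The forced response of the plant at the end of the period is $\xi_1\Lambda^KD(k)$, where $D$ is continuous and $D(k)=Hk+O(|k|^2)$. For small $z$, the map $k\mapsto k-H^{-1}(D(k)-z)$ sends a small ball into itself. By Brouwer's theorem, the range of $D$ contains a neighbourhood of $0$. Since $\mu_1>a$,

$$z_K=-\frac{e^{2\tau(K+2)A}\,b}{\xi_1\Lambda^K}\longrightarrow0\qquad(K\to\infty).$$

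For large $K$, choose $k$ with $D(k)=z_K$. The plant then ends at $0$.

A *round* consists of Sense, Amplify, Act and Erase. It maps the subspace $\{\xi=v_c=0\}$ into itself and annihilates $(b,0,0)$. Begin the period with a discharge and an Erase, which map the whole state space into this subspace. Follow these by at most $n$ rounds, each annihilating a nonzero vector in the current range. The monodromy matrix is then zero.

Finally, replace the open switches by small positive conductances and the exact discharge by a large one. The monodromy matrix tends to zero with these errors, so the actual circuit is stabilizing. It is well posed because all the conductances are positive. $\blacksquare$

*Remark 3:* With ideal memristors the diodes are essential. If $a>0$ and $\varepsilon$ is small enough, no circuit without diodes stabilizes the plant, whatever the ratings. The proof is in Appendix B.

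## V. Power Law

Theorem 1 concerns one growth rate and a rating on each device. We now bound all the growth rates of a circuit at once by its total dissipation. In this section no plant is attached, the sources need not be periodic, and no current rating is imposed. We write $z^+=\max(z,0)$.

**Theorem 3.** *Consider a circuit whose devices are $N$ ideal memristors, and a solution on $[0,\infty)$ with every $q_k\in(0,Q)$. Suppose that*

$$\bar P=\limsup_{T\to\infty}\frac1T\int_0^T\sum_kv_ki_k\,dt<\infty .$$

*Let $\sigma_l(T)$ be the singular values of the small-signal transition matrix on $[0,T]$, and let $\kappa$ be as in (11). Then*

$$\limsup_{T\to\infty}\sum_l\left(\frac{(\log\sigma_l(T))^+}{T}\right)^2\le\kappa\bar P. \tag{15}$$

*In particular, when the Lyapunov exponents $\lambda_l=\lim T^{-1}\log\sigma_l(T)$ exist,*

$$\sum_l(\lambda_l^+)^2\le\kappa\bar P .$$

*The bound is sharp for every spectrum. Given positive $\ell_1,\dots,\ell_N$ and $\eta>0$, some circuit has a periodic solution with $|\lambda_k-\ell_k|<\eta$ for all $k$ and $\kappa\bar P<\sum_k\ell_k^2+\eta$.*

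Bounds on Lyapunov exponents in terms of dissipation were obtained for viscous fluids by Ruelle [19] and Lieb [20]. Here the link to spectral theory is that (10) is a Schrödinger form. The Riccati substitution below is borrowed from the commutation proof of the Lieb–Thirring inequality by Benguria and Loss [21].

*Proof:* With $\beta_k$ and $\chi_k$ as in (10),

$$\beta_k^2=\frac{M'(q_k)^2\,i_k^2}{4M(q_k)^2}\le\kappa\,v_ki_k. \tag{16}$$

Fix $T$, and solve backwards

$$\dot p_k=p_k^2-\beta_k^2,\qquad p_k(T)=1 .$$

By comparison, the solution exists on $[0,T]$ and satisfies

$$\frac1{1+T}\le p_k\le1+\int_0^T\beta_k^2\,dt,\qquad \int_0^Tp_k^2\,dt\le1+\int_0^T\beta_k^2\,dt. \tag{17}$$

Introduce coordinates $\zeta$ on the small-signal state space. For memristor $k$ take $\zeta_k=\sqrt{2p_k}\,\chi_k$. Scale the remaining coordinates so that their squares sum to $2W$. By (6) and (10),

$$\begin{aligned}
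\tfrac12\tfrac d{dt}|\zeta|^2&\le\sum_k\left(-\dot\chi_k^2+\beta_k^2\chi_k^2+\dot p_k\chi_k^2+2p_k\chi_k\dot\chi_k\right)\\
&=\sum_k\left(2p_k^2\chi_k^2-(\dot\chi_k-p_k\chi_k)^2\right)\le\sum_kp_k\zeta_k^2 .
\end{aligned}$$

Write the small-signal equations as $\dot\zeta=J(t)\zeta$. We have shown that

$$\tfrac12(J+J^T)\preceq\operatorname{diag}(p_1,\dots,p_N,0,\dots,0).$$

Let $\alpha_1(t)\ge\alpha_2(t)\ge\cdots$ be the eigenvalues of the left side. Their positive parts form a vector of Euclidean norm at most $|p(t)|$.

Let $s_1\ge s_2\ge\cdots$ be the logarithms of the singular values of the transition matrix of $J$ on $[0,T]$. The standard volume estimate [22, Ch. V] states that, for each $d$,

$$\sum_{l\le d}s_l\le\int_0^T\sum_{l\le d}\alpha_l\,dt .$$

Combine these inequalities with the nonnegative weights $s_d^+-s_{d+1}^+$, taking the term beyond the last to be zero. This gives

$$|s^+|^2\le\int_0^T\sum_ls_l^+\alpha_l\,dt\le|s^+|\int_0^T|p|\,dt .$$

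By the Cauchy–Schwarz inequality, (16) and (17),

$$\frac{|s^+|^2}{T^2}\le\frac1T\int_0^T|p|^2dt\le\frac NT+\frac\kappa T\int_0^T\sum_kv_ki_k\,dt .$$

By (17), the coordinate changes at times $0$ and $T$, and their inverses, have norms bounded by a power of $T$. Thus $\log\sigma_l(T)=s_l+O(\log T)$, which proves (15).

For sharpness, choose an interior $q^*$ at which $M'^2/(4M^3)$ is close to $\kappa$. Take $N$ separate modules. Pump module $k$ with amplitude $I_k=2M(q^*)\ell_k/|M'(q^*)|$, and switch it with a diode module to approximate Amplify Mode. As $\tau$, $r_s$ and the off conductance tend to zero, its exponent tends to $\ell_k$. Its mean dissipation tends to

$$M(q^*)I_k^2=\frac{4M(q^*)^3}{M'(q^*)^2}\,\ell_k^2,$$

which is as close to $\ell_k^2/\kappa$ as we wish. $\blacksquare$

## VI. Example

We use the HP memristor and the parallel plate actuator of [4], with the plant parameters frozen.

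**Step 1** (Device): In the safe zone, $|M'|=1.6\times10^8\ \Omega/\mathrm C$ and $\inf M=1.5\ \mathrm{k}\Omega$. By Lemma 1, $\rho$ is about $53\ \mathrm s^{-1}$ per milliampere of current rating. Also $\kappa\approx1.9\times10^6\ \mathrm{W^{-1}s^{-2}}$.

**Step 2** (Plant): Hold the plate at two thirds of the gap, with the largest spring constant in [4]. The characteristic polynomial is $s^2+5.97s+167$ with the sign of the constant term reversed by the electrostatic force, that is, $s^2+5.97s-167$. Hence $a\approx10.3\ \mathrm s^{-1}$.

**Step 3** (Threshold): The critical rating is about $0.19$ mA or, as a power rating, $a^2/\kappa\approx56\ \mu\mathrm W$. Above it, one memristor stabilizes the linearized actuator through a sensor of any strength. Below it, no number of memristors does so through a sufficiently weak sensor.

**Step 4** (Pump): Take $I_0=0.9$ mA, $M(q^*)=2\ \mathrm k\Omega$, $\tau=1$ ms and $r_s=100\ \Omega$. The memristance swings between $1928$ and $2072\ \Omega$. Thus $\Lambda=2172/2028$ and $\mu_1\approx34.3\ \mathrm s^{-1}$. A sensor ten times weaker is compensated by about $\log 10/(\mu_1-a)\approx0.1$ s of extra amplification per round.

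**Step 5** (Cost of speed): By Theorem 3, any solution with a Lyapunov exponent of $10^3\ \mathrm s^{-1}$ dissipates at least $0.5$ W in these memristors, however many there are.

## VII. Discussion

The op-amps of a memristive controller can be removed for local stabilization, provided the plant grows more slowly than the activity exponent of the device. For weak sensors this condition cannot be improved. Passivity at rest does not decide the matter, since every memristor of the form (4) has a positive exponent once it is pumped.

From the *circuit standpoint*, our constructions assume accurately matched periodic sources and do not account for the power or hardware needed to generate them. Noise is not modelled. It would also be useful to close the factor of two in Remark 1 and to extend Theorem 3 to nonlinear drift.

From the *control standpoint*, the designs require a known time-invariant plant and give only local stability. They do not provide the robustness to large time-varying uncertainty sought in [4]. The boundary case $a=\rho$ remains open. So does the exact threshold at a fixed coupling, for which Theorem 1 gives only one necessary and one sufficient condition.

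## Appendix A: Proof of Lemma 2

The ports obey $\nu=e+Rj$, where $e$ is linear in the state and $R\succeq0$ is diagonal. We first check that $1+RY$ is invertible. If $\nu=-RY\nu$, then

$$0\le\nu^TY\nu=-(Y\nu)^TR\,(Y\nu)\le0 .$$

Hence $RY\nu=0$, and so $\nu=0$. The closed-loop matrix is therefore defined and continuous in $Y$. Exponential stability of a periodic linear system persists under uniformly small perturbations. We may thus assume that $Y(t)$ takes finitely many values $Y_1,\dots,Y_K$.

Each $Y_k$ is the admittance of a network of resistors, ideal transformers and gyrators [23]. Connect all $K$ networks across the given ports. Put a diode module of conductance $g_k(t)$ in series with each port of network $k$. That network then contributes the admittance $Y_k(1+Y_k/g_k)^{-1}$, which tends to $Y_k$ as $g_k\to\infty$ and to $0$ as $g_k\to0$.

Make $g_k$ large when $Y(t)=Y_k$ and small otherwise. The total admittance is uniformly close to $Y(t)$, so the small-signal loop remains exponentially stable. The required periodic solution is the one on which all module terminals, capacitors and plant ports carry zero voltage and current. The implicit function theorem gives well-posedness near it. $\blacksquare$

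## Appendix B: Proof of Remark 3

We use the flux–charge viewpoint of [24]. Fix $\mu\in(0,a)$ that is not the real part of an eigenvalue of $A$. Suppose a circuit without diodes stabilizes the plant, and take the small-signal solution of Section IV-A.

Integrate every small-signal variable from time $0$. The integrals satisfy Kirchhoff's laws and the laws of the linear time-invariant elements. For an ideal memristor, the product of the integrated voltage and current is $M\xi^2\ge0$. The derivation of (12) therefore applies to the integrals $U$ of $u$ and $X$ of $x$, and gives

$$\|U\|_\mu\le\tfrac\varepsilon2\|CX\|_\mu .$$

Now $\dot X=AX+BU+x_0$ with $X(0)=0$, and $\|X\|_\mu<\infty$. Let $\Pi$ be the spectral projection onto $X_+$, and let $A_+$ be the restriction of $A$ to $X_+$. Finiteness of the norm forces

$$A_+^{-1}x_0=-\int_0^\infty e^{-A_+t}\,\Pi BU\,dt,$$

so $|x_0|\le c\|U\|_\mu$. Plancherel's theorem then gives $\|CX\|_\mu\le c'\|U\|_\mu$, where $c$ and $c'$ depend only on $A$, $B$, $C$ and $\mu$. If $\varepsilon c'<2$, then $U=0$ and hence $x_0=0$, a contradiction. $\blacksquare$
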